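# How much memory does it take to skip most of a stream?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream algorithm that cannot keep up with its input has to skip part of it. The skipped Count-Min sketch of Bhattacharyya, Madeira, Muthukrishnan and Ye adds the whole skipped mass to its worst-case error. Sketching a random sample is far more accurate, but the number of counters needed for an $L_2$ guarantee grows as the sample shrinks.

We show that each of these extra counters can be replaced by a constant number of bits. Consider an insertion-only stream of known length $m$ over a domain of polynomial size, in any order fixed in advance. Our algorithm reads a fraction $p$ of the stream and answers point queries within $\varepsilon$ times the $L_2$ norm. For constant failure probability and $\varepsilon^{-2}m^{-1/2}\log^2 m\lesssim p\lesssim\log^{-8}m$, it uses $O(1/(p\varepsilon^2))$ **bits** and $O(p)$ expected amortized time per stream item. For small constant failure probability and large domains, this memory is optimal up to a constant factor, even among algorithms that choose adaptively what to skip. We also obtain the corresponding trade-off for the $L_r$ norms with $1<r<2$.

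## 1. Introduction

A monitor on a fast network link has too little memory to store the traffic, and it may also have too little time to examine every packet. Sketches address the first shortage and skipping addresses the second. This paper asks how the two interact when the task is to estimate the entries of the stream's count vector $\boldsymbol V$.

Bhattacharyya, Madeira, Muthukrishnan and Ye [3] put a skipping rule in front of a Count-Min sketch. By their main theorem [3, Theorem 1], skipping a fraction $\varepsilon'$ of the total count $m$ gives error at most $(\varepsilon+\varepsilon')m$. This says little once most of the stream is skipped. Three lines of work go further.

**Error in $L_1$.** A random sample whose size does not depend on $m$ already gives error $\varepsilon m$; see, for example, [2]. Such an error hides every item with a vanishing share of the traffic.

**Error in $L_2$.** The sharper error $\varepsilon\|\boldsymbol V\|_2$ is obtained by sketching a sample of rate $p$ [14, 17]. Items that occur only once in the sample act as noise. To overcome it, these methods keep on the order of $1/(p\varepsilon^2)$ counters or more, each of logarithmic size. So does BPTree [6] when run on the sample.

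**Random streams.** The needle lower bound of [5] implies that $\Omega(1/(p\varepsilon^2))$ bits are necessary. The same paper matches this bound when the frequent item arrives at random positions.

We close the logarithmic gap for streams in arbitrary order, over nearly the whole range of sampling rates. Let $N$ be the domain size, $\delta$ the failure probability, and $w=\Theta(\log(Nm/\delta))$. We contribute the following.

1. We design a *gate* for streams in which few pairs of updates share an item. It discards almost every update, yet with constant probability it discards few updates of any given item.

2. Given an upper bound $m$ on the total count, we read at most $n$ updates and answer point queries with error $\theta+\varepsilon\|\boldsymbol V\|_2$ in
$$O\Big(\frac{m^2}{n\theta^2}\log\frac1\delta+\frac{w^8}{\varepsilon^2}\Big)\text{ bits},$$
provided $n\theta/m\ge Cw^2/\varepsilon$ for a constant $C$. This is our main result (Theorems 3 and 4).

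3. We deduce from [5] that the first term is optimal for small constant $\delta$, even for adaptive skipping rules. This needs $N=\Omega(m^2)$, $\varepsilon\le1/4$ and $\varepsilon\sqrt m\le\theta\le m/16$.

Section 2 fixes the model. Section 3 builds the gate and Section 4 applies it. Section 5 gives the lower bound, Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2. Preliminaries

The stream consists of updates $(i_t,c_t)$, with $i_t\in[N]$ and $c_t$ a positive integer. Each adds $c_t$ to $\boldsymbol V[i_t]$. The stream does not depend on the algorithm's coins. We write $|\boldsymbol V|$ and $\|\boldsymbol V\|$ for the $L_1$ and $L_2$ norms, and assume that a bound $m\ge|\boldsymbol V|$ is known. As in [3], the algorithm sees $c_t$ and then either *reads* $i_t$ or skips it for good.

For a vector $\boldsymbol G$ of nonnegative integers, put
$$P(\boldsymbol G)=\sum_x\boldsymbol G[x](\boldsymbol G[x]-1),\qquad\text{so that}\qquad\|\boldsymbol G\|^2=|\boldsymbol G|+P(\boldsymbol G).$$

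Let $\delta\le1/2$, and let $w=4^\Lambda$ be the least power of four that is at least $C_0\log_2(Nm/\delta)$. Here $C_0$ is a large constant, so $w$ may be assumed to exceed any fixed constant. We use a RAM with $\Theta(w)$-bit words and fresh random words. Stored random bits count as memory.

### 2.1. Standard Tools

**Hashing and sampling.** A pairwise independent hash function with a power-of-two range takes $O(w)$ bits and constant time [11]. A dictionary takes $O(1)$ words per entry and constant expected time per operation. The gap to the next element of a random sample can be drawn in constant expected time [9].

**Bloom filters [4].** A filter of *capacity* $M$ and *depth* $d$ has $d$ arrays of $2M$ bits, each with its own pairwise independent hash function. It accepts the first $M$ offers of items after being cleared, setting one bit per array, and ignores further offers. An item *tests positive* if all its $d$ bits are set. An accepted item always does. If the offers are independent of the filter's hash functions, any other fixed item does so with probability at most $2^{-d}$.

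**CountSketch [10].** With width parameter $b\ge1$, this sketch takes $O(bw^2)$ bits and $O(w)$ time per update or query. For a fixed input vector $\boldsymbol Y$, with probability at least $1-2^{-w}$ it estimates every entry within $\|\boldsymbol Y\|/\sqrt b$.

### 2.2. The Problem

A summary has *error $\eta$ with confidence $1-\delta$* if, for every stream and every item $i$, with probability at least $1-\delta$ its estimates satisfy
$$\tilde{\boldsymbol V}[i]\ge\boldsymbol V[i]-\eta\qquad\text{and}\qquad\tilde{\boldsymbol V}[x]\le\boldsymbol V[x]+\eta\ \text{ for all }x.\tag{1}$$
Thus a given frequent item is found, and no rare item is reported as frequent.

## 3. Gated Sketches

The gate stands between the sample and a sketch, and it *forwards* or *drops* each sampled update. Its parameters are powers of two $Q\ge w^2$ and $W\ge w^5$. Put
$$\Delta=QW,\qquad n=Q\Delta=Q^2W,$$
and assume $n\le2^w$. The input has at most $n$ unit updates, at positions $0,1,\dots$, and has count vector $\boldsymbol G$. We want to drop only $O(Q)$ updates of a given item while using $O(W)$ bits.

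One could sample at rate $1/Q$ and hold each sampled item for $\Delta$ positions to see whether it recurs. That stores $W$ identifiers, or $\Theta(Ww)$ bits. We instead confine most of the sampling to small hash-selected parts of the domain, inside which a few bits identify a candidate well enough. A candidate receives more bits each time it appears to recur.

**Intervals.** All of the following intervals of positions start at multiples of their lengths. Here $0\le\ell\le\Lambda$.

| Name | Length |
|---|---|
| step | $\Delta$ |
| short $\ell$-interval | $\Delta/2^\ell$ |
| long $\ell$-interval | $2^\ell\Delta$ |
| block | $2^\Lambda\Delta=\sqrt w\,\Delta$ |
| tick | $\Delta/w$ |

An update is *quick* if its item has already occurred in the same tick, and *slow* otherwise.

**Visibility and seeds.** For each block, draw a fresh pairwise independent function $x\mapsto(a(x),z(x))$. Its value is uniform over the $Q$ pairs in which $a(x)$ is a step of the block and $0\le z(x)<Q/2^\Lambda$. An update of item $x$ is:

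- *$\ell$-visible* if step $a(x)$ lies in the update's long $\ell$-interval and $z(x)<4^\ell$;
- an *$\ell$-seed* if $a(x)$ is the update's own step, $z(x)<4^\ell$, and a fresh *seed coin* of bias $4^{-\ell}$ lands heads.

Since $Q\ge8^\Lambda$, these events have probabilities $8^\ell/Q$ and $1/Q$ respectively.

**Filters.** For $0\le\ell<\Lambda$ there is a Bloom filter $S_\ell$, cleared at the start of each short $\ell$-interval. For $1\le\ell\le\Lambda$ there is a Bloom filter $L_\ell$, cleared at the start of each long $\ell$-interval. The filters of level $\ell$ have capacity $M_\ell=64W/2^\ell$ and depth $11\ell+1$.

**Table.** A table holds at most $W/w$ items, each with a deadline.

**Update Procedure.** An update of item $x$ at position $t$ is handled as follows.

1. For each $\ell$, the update is *promoted by level $\ell$* if it is $\ell$-visible and $x$ tests positive in a filter of level $\ell$.
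2. After these tests, for each $\ell<\Lambda$, offer $x$ to $S_\ell$ if the update is an $\ell$-seed, and offer $x$ to $L_{\ell+1}$ if it was promoted by level $\ell$.
3. The update is *nominated* if it was promoted by level $\Lambda$. A quick update is also nominated if its own independent *quick coin*, of bias $1/Q$, lands heads.
4. Delete the table entries with deadline less than $t$. Then apply the first rule that fits:
   - If $x$ is in the table, add $\Delta$ to its deadline and forward the update.
   - If the table is full, forward the update.
   - If the update is nominated, insert $x$ with deadline $t+\Delta$ and forward the update.
   - Otherwise drop the update.

The gate cannot recognize every quick update, so it tosses the quick coins early. At each update it tosses a coin of bias $1/Q$. On heads, it keeps the item in a *waiting list* until the item recurs or the tick ends. A recurrence found in the list is nominated. This implements rule 3 exactly.

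Finally, the gate *halts* and drops all remaining updates if it is about to forward more than $n/w^2$ updates, or to keep more than $2W/w$ items waiting.

**Example 1.** An item that occurs a few times in every step enters through $S_0$ and climbs one level per occurrence. An item that occurs about $4^\ell$ times in each of $Q/4^\ell$ steps is likely to miss $S_0$. Level $\ell$ watches $4^\ell$ times as much of the domain and makes up for this. Its candidates need more bits, but they recur sooner, so $S_\ell$ can be cleared more often. The densest bursts are caught by the quick coins. ■

**Accuracy Analysis.**

**Theorem 1.** *Suppose $P(\boldsymbol G)\le n/w^5$. For each item $i$, with probability at least $1/2$ the gate drops at most $75Q$ updates of $i$.*

We analyze the gate with halting switched off, and then add the probability that it would have halted. Call an update of $x$ *lone* if $\boldsymbol G[x]=1$, and *repeated* otherwise. The *span* of an update of $x$ at position $t$ is $[t,\,t+\Delta\boldsymbol G[x]]$. A table entry's deadline always lies within the span of the update that created it.

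**Lemma 1.** *The following probability bounds hold for every update.*

| | $\ell$-seed | promoted by level $\ell$ | nominated |
|---|---|---|---|
| lone | $1/Q$ | $2^{-8\ell}/Q$ | $w^{-4}/Q$ |
| repeated | $1/Q$ | $w^{3/2}/Q$ | $2w^{3/2}/Q$ |

*For updates of items other than $i$, they also hold conditionally on the values $(a(i),z(i))$ in all blocks and on the seed coins of all updates of $i$.*

PROOF. By pairwise independence, the conditioning leaves $(a(x),z(x))$ uniform for $x\ne i$. Promotion requires visibility, which has probability $8^\ell/Q\le w^{3/2}/Q$. The quick coin adds at most $1/Q$ to the probability of nomination. This gives the second row.

The item of a lone update has not been offered to any filter when it is tested. Neither its visibility nor the offers made to level $\ell$ depend on the hash functions of the level-$\ell$ filters. It is therefore promoted with probability at most
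$$(8^\ell/Q)\cdot2\cdot2^{-11\ell-1}=2^{-8\ell}/Q.$$
A lone update is never quick, and $2^{-8\Lambda}=w^{-4}$. ■

**Lemma 2.** *If $P(\boldsymbol G)\le n/w^5$, the gate halts with probability $O(1/\sqrt w)$.*

PROOF. Let $Z$ be the sum of $\boldsymbol G[x]$ over all nominated updates, where $x$ is the item of the update. Since $\sum_{x:\boldsymbol G[x]\ge2}\boldsymbol G[x]^2\le2P(\boldsymbol G)$, Lemma 1 gives
$$\mathbf E[Z]\le\frac{nw^{-4}+4w^{3/2}P(\boldsymbol G)}Q\le\frac{5n}{w^{7/2}Q}.$$
At most $Z$ updates create a table entry or find their item in the table. The lifetimes of all entries sum to at most $\Delta Z$, so at most $\Delta Z/(W/w)=QwZ$ updates find the table full. The expected number of forwarded updates is thus at most $10n/w^{5/2}$. By Markov's inequality, it exceeds $n/w^2$ with probability at most $10/\sqrt w$.

The number of items put on the waiting list in one tick is binomial with mean at most $W/w$. It exceeds $2W/w$ with probability at most $e^{-W/(3w)}\le e^{-w^4/3}$. There are at most $2^w$ ticks. ■

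Now fix $i$, and let $t_1<t_2<\cdots$ be the positions of its occurrences. Call occurrence $k$ *safe* if $t_{k+j}\le t_k+j\Delta$ for every later occurrence $k+j$. If $i$ is in the table just after a safe occurrence, then by induction it meets every later deadline, and none of its later occurrences is dropped.

**Lemma 3.** *At most $Q$ occurrences of $i$ are unsafe.*

PROOF. Take the first unsafe $k$ and some $j\ge1$ with $t_{k+j}-t_k>j\Delta$. Mark occurrences $k,\dots,k+j-1$, and repeat from the first unsafe occurrence numbered at least $k+j$. Every unsafe occurrence gets marked. The intervals $[t_k,t_{k+j})$ are disjoint, so at most $n/\Delta=Q$ occurrences are marked. ■

PROOF OF THEOREM 1. We treat the quick occurrences first, and then the slow ones.

*Quick occurrences.* Consider the safe quick occurrences that find $i$ outside the table and the table not full. Every dropped safe quick occurrence is of this kind. Whether an occurrence is of this kind is decided before its quick coin has any effect. If that coin lands heads, no occurrence is dropped from then on. Hence more than $4Q$ safe quick occurrences are dropped with probability at most $(1-1/Q)^{4Q}\le e^{-4}$. The unsafe quick occurrences are counted below.

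*Usable occurrences.* Call a block *crowded* if it meets the spans of more than $\Delta/w^3$ repeated updates. A span of item $x$ meets at most $\boldsymbol G[x]+1$ blocks, and
$$\sum_{x:\boldsymbol G[x]\ge2}\boldsymbol G[x](\boldsymbol G[x]+1)\le3P(\boldsymbol G).$$
So at most $3Q/w^2$ blocks are crowded. Call a slow occurrence $k$ *usable* if:

- (a) its block is not crowded;
- (b) for each $1\le j\le\Lambda$, occurrence $k+j+1$ exists and lies in the same long $j$-interval as $k$;
- (c) occurrence $k+\Lambda+1$ is safe.

A block has $w^{3/2}$ ticks, each with at most one slow occurrence, so (a) excludes at most $3Q/\sqrt w$ occurrences. Condition (b) excludes the last $j+1$ occurrences of each long $j$-interval, at most $\sum_{j\ge1}(j+1)Q/2^j=3Q$ in all. Condition (c) excludes at most $Q$ more, by Lemma 3.

Let $n_u\le w$ be the number of usable occurrences in step $u$. Call $u$ *rich* if $n_u\ge2$. The other steps contain at most $Q$ usable occurrences. Thus at most
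$$5Q+3Q/\sqrt w\tag{2}$$
slow occurrences are not usable occurrences of rich steps.

*Finding a seed.* For a rich step $u$, choose $\ell=\ell(u)$ with $2\cdot4^\ell\le n_u<8\cdot4^\ell$. Then $\ell<\Lambda$. A usable occurrence $k$ in $u$ is a *starter* if occurrence $k+1$ lies in the same short $\ell$-interval. The step has $2^\ell$ such intervals, so it has at least $n_u-2^\ell\ge4^\ell$ starters. Say that $u$ *fires* if one of its starters is an $\ell$-seed. Then
$$\Pr[u\text{ fires}]\ge\frac{4^\ell}Q\Big(1-(1-4^{-\ell})^{4^\ell}\Big)\ge\frac{n_u}{16Q}.$$
Firing requires $a(i)=u$, so these events are disjoint within a block. They are independent across blocks.

Let $U$ be the shortest initial sequence of rich steps with $\sum_{u\in U}n_u\ge64Q$. If there is none, then by (2) there are at most $70Q$ slow occurrences altogether, and we go directly to the final count. Otherwise $\sum_{u\in U}n_u\le64Q+w$, and some step of $U$ fires except with probability $e^{-4}$.

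Condition on the values $(a(i),z(i))$ and on the seed coins of $i$, and suppose that a step of $U$ fires. Let $\ell$ be its level, and fix a starter $k$ in it that is an $\ell$-seed.

*There is room for $i$.* Consider three obstructions. We bound each by Lemma 1 and Markov's inequality.

- Other items make at least $M_\ell$ offers to $S_\ell$ in the short $\ell$-interval of $k$. They make at most $W/2^\ell$ in expectation, so the probability is at most $1/64$.

- For some $j\ge1$, other items make at least $M_j$ offers to $L_j$ in the long $j$-interval of $k$. By (a), this interval has at most $\Delta/w^3$ repeated updates. The expected number of offers is therefore at most
$$2^j\Delta\cdot\frac{2^{-8(j-1)}}Q+\frac\Delta{w^3}\cdot\frac{w^{3/2}}Q=2^{8-7j}W+\frac W{w^{3/2}}.$$
Dividing by $M_j$ and summing over $j\le\Lambda$ gives probability at most $1/15+1/w$.

- The table holds $W/w$ other items when occurrence $k+\Lambda+1$ is processed. This occurrence lies in the block of $k$, by (b). Each entry comes from an earlier nominated update whose span covers this position. There are at most $\Delta$ earlier lone updates and $\Delta/w^3$ repeated updates with such a span. The expected number of entries is at most $W/w^4+2W/w^{3/2}$, so the probability is at most $3/\sqrt w$.

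*The climb.* Suppose no obstruction occurs. Then in each of the intervals above, the first offer of $i$ to the corresponding filter is accepted.

In particular, $S_\ell$ contains $i$ after occurrence $k$. Occurrence $k+1$ lies in the same short $\ell$-interval and is $\ell$-visible, so it is offered to $L_{\ell+1}$.

Inductively, let $\ell<j\le\Lambda$, and suppose $i$ is offered to $L_j$ during the long $j$-interval of $k$, no later than occurrence $k+j$. By (b), occurrence $k+j+1$ lies in that interval, so it tests positive in $L_j$. It is $j$-visible because $a(i)$ is the step of $k$ and $z(i)<4^\ell\le4^j$. Hence it is promoted by level $j$, which continues the induction.

For $j=\Lambda$, this shows that occurrence $k+\Lambda+1$ is nominated. So $i$ is in the table just after it, and by (c) no later occurrence is dropped. By (2), the number of dropped slow occurrences is at most
$$5Q+3Q/\sqrt w+(64Q+w)+(\Lambda+1)\le70Q.$$

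*Final count.* We drop at most $70Q$ slow, $4Q$ safe quick and $Q$ unsafe quick occurrences. Including Lemma 2, the failure probability is at most $2e^{-4}+1/64+1/15+O(1/\sqrt w)<1/2$. ■

**Time & Space Analysis.**

**Theorem 2.** *On every input of at most $n$ updates, the gate uses $O(W)$ bits and forwards at most $n/w^2$ updates. After initialization, it takes $O(1)$ expected amortized time per update.*

PROOF. The halting rule bounds the number of forwarded updates. The filters take $O(\sum_\ell(\ell+1)W/2^\ell)=O(W)$ bits, and the hash functions take $O(\Lambda^2w)=O(W)$ bits. The table and the waiting list take $O(W/w)$ words.

We index the table both by item and by deadline, so rules 3 and 4 take constant expected amortized time. An update that is not $\Lambda$-visible is neither visible nor a seed at any level, and one hash evaluation detects this. The remaining case has probability $w^{3/2}/Q\le w^{-1/2}$ and costs $O(\Lambda^2)$ time. Clearing the filters costs $O(\Lambda^2/Q)$ amortized time per update. ■

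## 4. Applications

### 4.1. Data Summarization

We are given a read budget $n\le m$, an additive error $\theta\le m$ and $0<\varepsilon<1$. We assume that
$$n\theta/m\ \ge\ Cw^2/\varepsilon\tag{3}$$
for a sufficiently large constant $C$. Some such condition is needed: if $n\theta/m$ is much less than $1$, an item that occurs $\theta$ times at random positions is unlikely to be read at all.

At the cost of constant factors, round $m$ up and $n$ down to powers of two. Let $p=n/(2m)$, let $Q$ be the largest power of two not exceeding $p\theta/80$, and put
$$W=\frac n{Q^2}=\Theta\Big(\frac{m^2}{n\theta^2}\Big),\qquad\lambda=\lceil\log_2(2/\delta)\rceil.$$
By (3), $Q$ is at least a large constant times $w^2/\varepsilon$.

Regard an update of count $c$ as $c$ consecutive units. The next lemma shows why the gate suits a sample: sampling at rate $q$ scales the length by $q$, but the number of equal pairs by $q^2$.

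**Lemma 4.** *There is a constant $C_1\ge1$ with the following property. Keep each unit independently with probability $q$, where $qm\ge C_1w$, and let $\boldsymbol G$ count the kept units. With probability at least $1-2^{-w}$,*
$$|\boldsymbol G|\le2qm,\qquad P(\boldsymbol G)\le C_1(q^2\|\boldsymbol V\|^2+w^3),$$
$$\big|\boldsymbol G[x]-q\boldsymbol V[x]\big|\le C_1\big(\sqrt{q\boldsymbol V[x]w}+w\big)\quad\text{for all }x.$$

PROOF. The first and last bounds follow from Bernstein's inequality, with failure probability $2^{-3w}$ each, and a union bound over $N\le2^w$ items.

Given the last bound, the items with $q\boldsymbol V[x]\ge w$ contribute $O(q^2\|\boldsymbol V\|^2)$ to $P(\boldsymbol G)$. Each other item contributes at most some $K=O(w^2)$. For these other items, the variables $\min\{K,\boldsymbol G[x](\boldsymbol G[x]-1)\}$ are independent and have total mean at most $q^2\|\boldsymbol V\|^2$. By the Chernoff bound, their sum is at most $2q^2\|\boldsymbol V\|^2+O(Kw)$, except with probability $2^{-3w}$. ■

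**Update Procedure.** Sample each unit with probability $p$, and read an update only if it contains a sampled unit. Stop reading after $n$ sampled units. The sample goes to two CountSketches, in which $C_2$ is a large constant.

- *Gated sketch.* If $W\ge w^5$, run $\lambda$ independent gates on the sample. A unit forwarded by at least one gate is added once to a CountSketch with $b_1=\lambda W/w^2+C_2/\varepsilon^2$. If $W<w^5$, omit this part.
- *Plain sketch.* Add each sampled unit, with probability $1/w$, to a CountSketch with $b_2=C_2w^6/\varepsilon^2$.

The plain sketch covers the samples that have too many equal pairs for the gate.

**Query Procedure.** Let $X_1[x]$ be the estimate of the gated sketch, or $0$ if it is omitted. Let $X_2[x]$ be $w$ times the estimate of the plain sketch. With $A_0=\sqrt{n/(2C_1w^5)}$, return
$$\tilde{\boldsymbol V}[x]=\frac1p\max\Big\{0,\ X_1[x],\ X_2[x]-\frac{\varepsilon A_0}8\Big\}.$$

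**Accuracy Analysis.**

**Theorem 3.** *Assume (3). For every stream with $|\boldsymbol V|\le m$ and every item $i$, with probability at least $1-\delta$, guarantee (1) holds after every update with*
$$\eta=\theta+\varepsilon\|\boldsymbol V\|,$$
*where $\boldsymbol V$ is the current count vector.*

PROOF. Let $\boldsymbol G$ count the sample, $\boldsymbol Y$ the input of the gated sketch, and $\boldsymbol G'$ the input of the plain sketch. After every update, apply Lemma 4 with $q=p$ and with $q=p/w$, and apply the CountSketch guarantee to both sketches. All these events hold except with probability $4m2^{-w}\le\delta/2$. Assume that they do. In particular, the limit of $n=2pm$ sampled units cuts nothing off.

Fix a time and write $A=p\|\boldsymbol V\|$. Since $80Q\le p\theta$, it suffices to show that $p\tilde{\boldsymbol V}$ satisfies (1) for $p\boldsymbol V$ with error $\varepsilon A+80Q$.

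*Sampling error.* We have $p\boldsymbol V[x]\le A$. So $\boldsymbol G[x]$ and $w\boldsymbol G'[x]$ each differ from $p\boldsymbol V[x]$ by at most
$$C_1(w\sqrt A+w^2)\le\varepsilon A/4+O(w^2/\varepsilon)\le\varepsilon A/4+Q.\tag{4}$$

*The gated sketch.* Suppose it is present. We have $\boldsymbol Y\le\boldsymbol G$ entrywise, and Theorem 2 gives $|\boldsymbol Y|\le\lambda n/w^2$. Hence
$$\|\boldsymbol Y\|^2\le\lambda n/w^2+C_1(A^2+w^3).$$
Since $n/W=Q^2\ge w^4$, a large $C_2$ gives
$$\big|X_1[x]-\boldsymbol Y[x]\big|\le\varepsilon A/4+2Q\quad\text{for all }x.\tag{5}$$

*The plain sketch.* Here $w^2\|\boldsymbol G'\|^2\le wn+C_1(A^2+w^5)$, and $wn=2C_1w^6A_0^2$. For large $C_2$, it follows that $|X_2[x]-w\boldsymbol G'[x]|\le\varepsilon(A+A_0)/8+1$. Together with (4),
$$\big|X_2[x]-p\boldsymbol V[x]\big|\le\tfrac38\varepsilon A+\tfrac18\varepsilon A_0+2Q\quad\text{for all }x.\tag{6}$$

*Overestimates.* By (4), (5), (6) and $\boldsymbol Y\le\boldsymbol G$, every term of the maximum is at most $p\boldsymbol V[x]+\varepsilon A+3Q$.

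*Underestimates.* By (6),
$$p\tilde{\boldsymbol V}[i]\ge p\boldsymbol V[i]-\tfrac38\varepsilon A-\tfrac14\varepsilon A_0-2Q.$$
This suffices if $A>A_0$. It also suffices if $W<w^5$, because then $A_0\le Q$.

Now let $W\ge w^5$, so that $n\ge w^9$. The times with $A\le A_0$ form a fixed prefix of the stream. At its end,
$$P(\boldsymbol G)\le C_1(A_0^2+w^3)\le n/w^5.$$
Apply Theorem 1 to the sample of this prefix. Given the sample, the gates are independent. So except with probability $2^{-\lambda}\le\delta/2$, some gate drops at most $75Q$ units of $i$. Then $\boldsymbol Y[i]\ge\boldsymbol G[i]-75Q$ throughout the prefix, and (4) and (5) give
$$X_1[i]\ge p\boldsymbol V[i]-\varepsilon A/2-78Q.\qquad■$$

**Time & Space Analysis.**

**Theorem 4.** *Under (3), the algorithm reads at most $n$ updates and uses*
$$O\Big(\frac{m^2}{n\theta^2}\log\frac1\delta+\frac{w^8}{\varepsilon^2}\Big)\text{ bits}.$$
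*After initialization, the updates that it reads take $O(n\log(1/\delta))$ expected time in total. A query takes $O(w)$ time. A skipped update costs one subtraction and one comparison, and with unit counts a whole run of skipped updates can be jumped over.*

PROOF. The gates take $O(\lambda W)$ bits. The sketches take $O((b_1+b_2)w^2)=O(\lambda W+w^8/\varepsilon^2)$ bits.

Sampling is done by drawing the number of units before the next sampled one and counting down. The gates take $O(\lambda n)$ expected time by Theorem 2. The gated sketch receives at most $\lambda n/w^2$ units, and the plain sketch receives at most $n/w$ in expectation. Each such unit costs $O(w)$ time. ■

### 4.2. Relative Error and Heavy Hitters

**Corollary 1.** *Let $1\le r\le2$, let $|\boldsymbol V|=m$ be known, and let $C'\varepsilon^{-2}w^2m^{1-1/r}\le n\le m$ for a large constant $C'$. Reading at most $n$ updates, one can obtain error $\varepsilon\|\boldsymbol V\|_r$ with confidence $1-\delta$ in*
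$$O\Big(\frac{m^{2-2/r}}{n\varepsilon^2}\log\frac1\delta+\frac{w^8}{\varepsilon^2}\Big)\text{ bits}.$$
*With $\log(1/(\varepsilon\delta))$ in place of $\log(1/\delta)$, all the final estimates are accurate simultaneously, with probability at least $1-\delta$.*

PROOF. The counts are integers, so $\|\boldsymbol V\|_r\ge m^{1/r}$. Also $\|\boldsymbol V\|_r\ge\|\boldsymbol V\|$. Apply Theorems 3 and 4 with $\varepsilon/2$ and $\theta=\varepsilon m^{1/r}/2$.

Estimates are nonnegative, so only an item with $\boldsymbol V[i]>\varepsilon\|\boldsymbol V\|$ can be underestimated by too much. There are fewer than $\varepsilon^{-2}$ such items, and it suffices to replace $\delta$ by $\delta\varepsilon^2$. Since $\varepsilon^{-2}\le m$, this changes $w$ by at most a constant factor. ■

For any given threshold, the second statement separates the items above it from those below it, up to the error. For $r=2$ and constant $\delta$, the first statement gives the bound in the abstract.

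## 5. A Matching Lower Bound

We use the following result of Braverman, Garg, Li, Wang, Woodruff and Zhang. Under distribution $D_0$, the items are independent and uniform in $[N]$. Under $D_1$, a *needle* is first drawn uniformly from $[N]$. Each item then independently equals the needle with probability $q$, and is uniform otherwise.

**Needle bound** [5, Theorem 1.9]. *A one-pass algorithm that distinguishes $D_0$ from $D_1$ using $n\le N/100$ items, with error below a sufficiently small absolute constant, needs $\Omega(1/(q^2n))$ bits.*

**Theorem 5.** *There are constants $C_3,\delta_0>0$ for which the following holds. Let $N\ge C_3m^2$, $C_3\le\theta\le m/16$ and $\varepsilon\le1/4$. Suppose an algorithm uses $B$ bits and reads at most $n\le m$ adaptively chosen updates of each stream of $m$ unit updates. Suppose that, with confidence $1-\delta_0$, it has either*

- *error $\theta+\varepsilon\|\boldsymbol V\|$, where $\theta\ge\varepsilon\sqrt m$, or*
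- *error $\varepsilon\|\boldsymbol V\|_r$, where $1\le r\le2$ and $\theta=\varepsilon m^{1/r}$.*

*Then $B+\log m=\Omega(m^2/(n\theta^2))$.*

PROOF. Draw $m$ items from $D_0$ or $D_1$, with $q=16\theta/m$. Except with probability $O(m^2/N)+e^{-2\theta}$, the following holds. Under $D_0$ all counts are at most $1$. Under $D_1$ the needle has count at least $8\theta$, and all other counts are at most $1$.

Let $f$ be the largest count. By the triangle inequality, either error bound is at most $2\theta+f/4$. So when (1) holds, all estimates are below $4\theta$ under $D_0$, while the needle's estimate is at least $4\theta$ under $D_1$. The algorithm thus distinguishes the two distributions with small constant error.

We can simulate it on only $n$ items. We keep its memory and its position, and hand it our next item whenever it chooses to read. The items are independent and identically distributed (given the needle, under $D_1$), and the choice to read is made before the item is seen. The simulated run therefore has the same distribution as the true one. It uses $B+O(\log m)$ bits, and the needle bound applies. ■

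Take a constant $\delta\le\delta_0$, $\varepsilon\le1/16$, $N\ge C_3m^2$ and $1<r\le2$. Corollary 1 and Theorem 5 show that the memory needed for error $\varepsilon\|\boldsymbol V\|_r$ with $n$ reads is
$$\Theta\Big(\frac{m^{2-2/r}}{n\varepsilon^2}\Big)\text{ bits}\qquad\text{whenever}\qquad\frac{C'w^2m^{1-1/r}}{\varepsilon^2}\le n\le\frac{m^{2-2/r}}{w^8}.$$

## 6. Related Work

McGregor, Pavan, Tirthapura and Woodruff [17] study heavy hitters and moments from a sampled stream, with a $1/p$ overhead in space up to logarithmic factors. NitroSketch [14] samples the updates of each CountSketch row at rate $p$ and uses $O(\varepsilon^{-2}p^{-1}\log(1/\delta))$ counters. Other work lowers the update time [1] or the number of memory writes [13], but still examines every item.

The closest work is [5], which sharpens a needle lower bound of Lovett and Zhang [15] and points out consequences for sampled streams. Theorem 5 is a direct application of it. That paper also solves the needle problem in $O(1/(q^2n))$ bits for $q\le(n\log^3n)^{-1/2}$, with the needle in random order. For that distribution, its range is wider than ours by a polylogarithmic factor.

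For arbitrary order, Braverman, Katzman, Seidell and Vorsanger [7] find items that are heavy for the $k$th moment in $O(N^{1-2/k})$ bits, for $k>3$. As noted in [5], this solves the needle problem optimally for $q\ll n^{-2/3}$. For $L_2$ error with constant $\varepsilon$, that range corresponds to reading well under $m^{3/4}$ updates. Our bound extends up to $m/w^8$ reads and has the optimal dependence on $\varepsilon$.

Several ideas in the gate are borrowed. Restricting candidates to a random part of the domain, and spending few bits on young candidates, come from [5, 7]. Chains of filters and sample-and-hold are due to Estan and Varghese [12]. Holding an item for a time proportional to its count appears in lossy counting [16] and in pick-and-drop sampling [8]. What we add is the pairing of short and long filters, which handles bursts of all sizes in $O(W)$ bits, and its use to thin out a sample before it is sketched.

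## 7. Concluding Remarks & Extensions

Within the range given in Section 5, the optimal product of reads and bits is now known up to a constant factor. For $L_2$ error and constant confidence, the exact memory remains open when more than a $w^{-8}$ fraction of the stream is read. We have not proved that the factor $\log(1/\delta)$ is necessary. The algorithm also needs a bound on the total count in advance, and it does not support deletions. Its constants and the exponent $8$ were chosen to keep the proofs short, and we make no claim about its speed in practice.
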